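# Converse Sensitivity Theorems for a Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monotone generalized variational inequality in a reflexive Banach space, with an operator depending on $\mu\in M$ and a constraint set depending on $\lambda\in\Lambda$. B. T. Kien gave hypotheses under which its solution is continuous, and stronger ones under which it is Lipschitz in $\mu$ and $\frac12$-Hölder in $\lambda$. We ask which real functions are, locally, linear functionals of such a solution. Under the stronger hypotheses, all functions obeying Kien's estimate occur, for every metric space $M$, if and only if $(\Lambda,\sqrt d)$ locally has a bi-Lipschitz embedding into Hilbert space. The function $\|\mu-\lambda\|$ on $L^p\times L^p$ occurs if and only if $p\le4$. The evaluation function on $[0,1]\times C[0,1]$ does not occur even under the weaker hypotheses. When $\Lambda$ is a bounded-degree expander, we determine the order of the trade-off between the two constants in the estimate.

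## 1. Introduction

Parametric convex programs and many equilibrium problems lead to the *generalized variational inequality* (GVI)
$$0\in F(x,\mu)+N_{K(\lambda)}(x).\tag{1.1}$$
Here $X$ is a real reflexive Banach space, $(M,d)$ and $(\Lambda,d)$ are metric spaces, and $F:X\times M\to2^{X^*}$. The sets $K(\lambda)\subset X$ are nonempty, closed and convex, and $N$ denotes the normal cone.

Following Dafermos [9], Yen [18] proved Hölder continuity of the solution for single-valued operators in Hilbert space, and Domokos [10] treated reflexive spaces. Kien [15] allowed set-valued operators and repaired a step of [10] that passed from separate to joint continuity. His first theorem gives continuity of the local solution $x(\mu,\lambda)$. His second gives
$$\|x(\mu,\lambda)-x(\mu',\lambda')\|\le k_1d(\mu,\mu')+k_2d(\lambda,\lambda')^{1/2}.\tag{1.2}$$

The exponent $\frac12$ cannot be raised, even for metric projections [3]. Solution maps might nevertheless have some other regularity that (1.2) does not record. To decide this, we ask whether *every* real function obeying (1.2) is a coordinate of a solution map. If it is, nothing can be added to Kien's conclusion about such coordinates.

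The closest earlier results belong to inverse parametric optimization. Baes, Diehl and Necoara [4] realized continuous maps as solutions of parametric convex programs. Hempel, Goulart and Lygeros [12] realized differences of convex functions as linear images of solutions. Those results concern one finite-dimensional parameter, which may enter both the objective and the constraints. In (1.1) the operator does not see $\lambda$ and the constraint does not see $\mu$. We show that this separation makes the answer depend on the geometry of the parameter spaces.

* Kien's Hölder theorem has a converse for all $M$ exactly when $(\Lambda,\sqrt d)$ locally has a bi-Lipschitz embedding into Hilbert space (Theorem 3.2). The obstruction is a four-point inequality satisfied by all solution maps.
* For $\Lambda=L^p$ and $\frac12\le\theta\le1$, all functions that are Lipschitz in $\mu$ and $\theta$-Hölder in $\lambda$ occur under the Hölder hypotheses, for all $M$, exactly when $\theta\ge p/4$ (Theorem 4.1).
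* Kien's continuity theorem, supplemented by equicontinuity in $\lambda$, has a converse when $M$ is locally compact and $\Lambda$ locally embeds uniformly into Hilbert space. It has none for $M=[0,1]$ and $\Lambda=C[0,1]$, whatever reflexive space $X$ is used (Theorem 3.1).
* On an $N$-vertex expander there is a function obeying (1.2) with constants $(1,1)$ whose realization with a given $k_1\ge4$ costs $k_2^2\asymp1+\log N/\log k_1$ (Theorem 4.2).

Several ideas come from other subjects. The four-point inequality is an analogue of the cut-and-paste lemma of communication complexity [5]. That subject also has a link between protocols and embeddings [2] and a logarithmic trade-off for distance estimation [1]. Theorem 3.1(c) adapts Kalton's interlacing argument [13], and Theorem 4.1 uses the Fourier proof of metric cotype of Mendel and Naor [16].

Section 2 collects the hypotheses and the tools. Section 3 contains the converse theorems. Section 4 treats $L^p$ and expanders, and Section 5 treats convex programs.

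## 2. Auxiliaries

Let $x_0$ solve (1.1) at $(\mu_0,\lambda_0)$, and let $U,W,V$ be neighborhoods of $x_0,\mu_0,\lambda_0$, with $U$ an open ball. The hypotheses of [15] are the following.

$(a_1)$ Each $F(\cdot,\mu)$ is maximal monotone.

$(a_2)$ For each $\varepsilon>0$ there is $\delta>0$ such that $\langle f-f',x-x'\rangle>\delta$ whenever $x,x'\in U$, $\|x-x'\|>\varepsilon$, $\mu\in M$, $f\in F(x,\mu)$ and $f'\in F(x',\mu)$.

$(a_3)$ On $U\times W$ the values of $F$ are nonempty and bounded in norm by $\gamma$, and each $F(x,\cdot)$ is Hausdorff lower semicontinuous.

$(a_4)$ $K(\lambda')\cap U\subset K(\lambda)+\beta(d(\lambda,\lambda'))\overline B_X$ for $\lambda,\lambda'\in V$, where $\beta(t)\to0$ as $t\to0$.

We may take $\beta$ nondecreasing with $\beta(0)=0$. The stronger hypotheses are these.

$(a_2')$ $\langle f-f',x-x'\rangle\ge\alpha\|x-x'\|^2$ for $x,x'\in U$, $\mu\in M$, $f\in F(x,\mu)$ and $f'\in F(x',\mu)$, where $\alpha>0$.

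$(a_3')$ On $U\times W$ the values of $F$ are nonempty, and $F$ is $l$-Lipschitz for the Hausdorff distance and the metric $\|x-x'\|+d(\mu,\mu')$.

$(a_4')$ Condition $(a_4)$ holds with $\beta(t)=kt$.

By [15, Theorem 3.1], $(a_1)$–$(a_4)$ give a unique continuous solution $x(\mu,\lambda)\in U$ near $(\mu_0,\lambda_0)$. By [15, Theorem 3.2] and its proof, $(a_1)$ and $(a_2')$–$(a_4')$ imply $(a_1)$–$(a_4)$ on smaller neighborhoods, and (1.2) holds with $k_1=l/\alpha$ and $k_2=(2\gamma k/\alpha)^{1/2}$.

**Definition 2.1.** A function $u:M\times\Lambda\to\mathbb R$ is *C-representable* at $(\mu_0,\lambda_0)$ if there are $X,F,K,x_0$ satisfying $(a_1)$–$(a_4)$, and $e\in X^*$, such that $u(\mu,\lambda)=\langle e,x(\mu,\lambda)\rangle$ near $(\mu_0,\lambda_0)$. It is *H-representable* there if $(a_1)$ and $(a_2')$–$(a_4')$ can be satisfied.

Both notions are local, since outside $W$ and $V$ the data can be given their values at $\mu_0$ and $\lambda_0$. Both are preserved when $u$ is multiplied by a constant.

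**Definition 2.2.** The function $u$ has a *representation with constants* $(k_1,k_2)$ if $u=\langle e,x(\cdot,\cdot)\rangle$ on all of $M\times\Lambda$, where $\|e\|\le1$ and:

* $F$ is single-valued, $\alpha$-strongly monotone in $x$, and $l$-Lipschitz on $X\times M$;
* $K$ is $k$-Lipschitz for the Hausdorff distance;
* $\|F(x(\mu,\lambda),\mu)\|\le\gamma$ for all $(\mu,\lambda)$;
* $l/\alpha\le k_1$ and $2\gamma k/\alpha\le k_2^2$.

In this case $u$ is H-representable at every point, and (1.2) holds globally.

For each solution choose $f(\mu,\lambda)\in F(x(\mu,\lambda),\mu)$ with $-f(\mu,\lambda)\in N_{K(\lambda)}(x(\mu,\lambda))$. Put
$$z(\mu,\lambda)=(x(\mu,\lambda),f(\mu,\lambda)),\qquad Q(x,f)=\langle f,x\rangle .$$
A prime on a function of the parameters denotes its value at $(\mu',\lambda')$.

**Lemma 2.1.** *Under $(a_1)$–$(a_4)$, for parameters near $(\mu_0,\lambda_0)$,*
$$Q(z-z')\le2\gamma\beta(d(\lambda,\lambda')).\tag{2.1}$$
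*In the setting of Definition 2.2 this holds for all parameters, with $\beta(t)=kt$.*

*Proof.* The point $x'$ lies within $\beta(d(\lambda,\lambda'))$ of $K(\lambda)$. Hence $\langle f,x'-x\rangle\ge-\gamma\beta(d(\lambda,\lambda'))$. Add the symmetric inequality. ∎

The next lemma is essentially known; see [14] for single-valuedness and [8, Remark 4.2] for differentiable operators.

**Lemma 2.2.** *Under $(a_2')$ and $(a_3')$, $F$ is single-valued on $U\times W$, and $X$ has a Hilbert norm $|\cdot|$ with $\alpha\|v\|^2\le|v|^2\le l\|v\|^2$.*

*Proof.* Let $f_1,f_2\in F(x,\mu)$ and $v\in X$. Choose $g_t\in F(x+tv,\mu)$ with $g_t\to f_2$ as $t\downarrow0$. Monotonicity gives $\langle f_2-f_1,v\rangle\ge0$ for every $v$, so $f_1=f_2$.

Let $E\subset X$ be finite-dimensional. The Lipschitz map $v\mapsto F(x_0+v,\mu_0)|_E$, defined near $0\in E$, is differentiable at some point. The symmetric part of its derivative is a bilinear form $b_E$ with $\alpha\|v\|^2\le b_E(v,v)\le l\|v\|^2$. Take the pointwise limit of these forms along an ultrafilter refining the inclusion order of the subspaces $E$. ∎

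All our realizations come from the following construction.

**Lemma 2.3.** *Let $H$ be a Hilbert space, and let $G:H\times M\to H$ be strongly monotone in its first variable. Let $v:M\times\Lambda\to H$ and $t:M\times\Lambda\to\mathbb R$ be such that $t$ and $g(\mu,\lambda):=G(v(\mu,\lambda),\mu)$ are bounded. Suppose that for some $b,\eta>0$ and all pairs of parameters,*
$$\langle g,v'-v\rangle+t'-t+b\,d(\lambda,\lambda')\ge\eta(t'-t)^2.\tag{2.2}$$
*On $X=H\oplus\mathbb R$ put $F(v,s,\mu)=(G(v,\mu),\Gamma+s)$. For every large $\Gamma$ there is a $k$-Lipschitz map $K$ for which the solution of (1.1) has first component $v(\mu,\lambda)$. Moreover, $\gamma k\to b$ as $\Gamma\to\infty$, where $\gamma$ is the supremum of $\|F\|$ at the solutions.*

*Proof.* Put $s=\sqrt{\Gamma^2+2t}-\Gamma$, $\Gamma_0=\inf(\Gamma+s)$ and $k=b/\Gamma_0$. Define
$$K(\lambda)=\overline{\operatorname{conv}}\,\{(v(\mu',\lambda'),\ s(\mu',\lambda')+kd(\lambda,\lambda')):(\mu',\lambda')\in M\times\Lambda\}.$$
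By the triangle inequality $K$ is $k$-Lipschitz. It contains $(v(\mu,\lambda),s(\mu,\lambda))$.

We have $(\Gamma+s)(s'-s)=t'-t-\frac12(s'-s)^2$ and $|s'-s|\le|t'-t|/\Gamma_0$. If $2\eta\Gamma_0^2\ge1$, then (2.2) gives
$$\langle g,v'-v\rangle+(\Gamma+s)\bigl(s'+kd(\lambda,\lambda')-s\bigr)\ge0 .$$
Thus $(v,s)$ is the solution. Finally, $\gamma/\Gamma$ and $\Gamma_0/\Gamma$ both tend to $1$. ∎

**Lemma 2.4.** *Let $\psi:\Lambda\to H$ be a bounded map into a Hilbert space with $\|\psi(\lambda)-\psi(\lambda')\|\le A\,d(\lambda,\lambda')^{1/2}$. Let $\Phi:H\times M\to\mathbb R$ be $1$-Lipschitz in its first variable, and put $u(\mu,\lambda)=\Phi(\psi(\lambda),\mu)$. Then $u$ is the $\xi$-coordinate of the solution of (1.1) for a Lipschitz map $K$ and the $\frac12$-strongly monotone operator*
$$F(y,\xi,s,\mu)=(y,\ \xi-\Phi(y,\mu),\ \Gamma+s).$$
*If $\Phi$ is also $1$-Lipschitz in $\mu$, then $u$ has a representation with constants $(4,3A)$.*

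*Proof.* Strong monotonicity follows from $a^2-ac+c^2\ge\frac12(a^2+c^2)$. Apply Lemma 2.3 with $v=(\psi,u)$, $g=(\psi,0)$, $t=-\frac12\|\psi\|^2$ and $b=A^2$. Since
$$\langle g,v'-v\rangle+t'-t=-\tfrac12\|\psi-\psi'\|^2,\qquad|t'-t|\le\sup\|\psi\|\cdot\|\psi-\psi'\|,$$
condition (2.2) holds for small $\eta$. For the last assertion take $l=2$ and $\gamma k\le2A^2$. ∎

We shall also use four classical facts. The first three can be found in [6, Chapters 1, 8, 9], and the fourth in [7].

**(E1)** Hilbert spaces and the spaces $L^p$, $1\le p\le2$, with the metric $\|y-y'\|^{1/2}$, embed isometrically into Hilbert space. On a Hilbert space, $\exp(-\|y-y'\|^2/\delta^2)$ is the Gram kernel of a family of unit vectors.

**(E2)** For $1\le p<\infty$, the Mazur map $\lambda\mapsto|\lambda|^{p/2}\operatorname{sign}\lambda$ is a uniform homeomorphism between the unit balls of $L^p$ and $L^2$. For $p\ge2$, the distance between two images lies between constant multiples of $\|\lambda-\lambda'\|^{p/2}$ and $\|\lambda-\lambda'\|$.

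**(E3)** If $W$ is a compact metric space, every Lipschitz map from a subset of a metric space into $C(W)$ has a Lipschitz extension to the whole space.

**(E4)** Every $N$-point metric space, $N\ge2$, embeds into $L^1$ with distortion $O(\log N)$.

## 3. Converses to the Continuity Properties of the Solution

We begin with the continuity theorem. Consider the following property of $u$.

**(P)** On some neighborhood $W\times V$ of $(\mu_0,\lambda_0)$, $u$ is continuous and the functions $u(\mu,\cdot)$, $\mu\in W$, are uniformly equicontinuous.

**Theorem 3.1.** *(a) Every function that is C-representable at $(\mu_0,\lambda_0)$ has property (P).*

*(b) Suppose that $\mu_0$ has a compact neighborhood and that some neighborhood of $\lambda_0$ is uniformly homeomorphic to a subset of a Hilbert space. Then every function with property (P) is C-representable at $(\mu_0,\lambda_0)$.*

*(c) The function $u(\mu,\lambda)=\lambda(\mu)$ on $[0,1]\times C[0,1]$ has property (P) at every point and is C-representable at no point.*

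**Remark 1.** Compact metric spaces embed into the Hilbert cube. So when both parameter spaces are locally compact, the C-representable functions are precisely those continuous near the given point. In (c), the operator may be set-valued and discontinuous in $x$, and $X$ may be any reflexive space.

*Proof of Theorem 3.1.* (a) Continuity is Kien's theorem. By (2.1) and $(a_2)$, the inequality $2\gamma\beta(d(\lambda,\lambda'))\le\delta$ implies $\|x(\mu,\lambda)-x(\mu,\lambda')\|\le\varepsilon$ for all $\mu$ near $\mu_0$.

(b) Take $W$ compact, and let $\varphi$ be a uniform embedding of $V$ into a Hilbert space. After shrinking $V$,
$$\omega(\lambda,\lambda'):=\sup_{\mu\in W}|u(\mu,\lambda)-u(\mu,\lambda')|\le1 .$$
For $j\ge1$ choose $\delta_j>0$ such that $\|\varphi(\lambda)-\varphi(\lambda')\|<\delta_j$ implies $\omega(\lambda,\lambda')\le2^{-j}$. By (E1) there are unit vectors $\Theta_j(\lambda)$ with
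$$\langle\Theta_j(\lambda),\Theta_j(\lambda')\rangle=\exp\bigl(-\|\varphi(\lambda)-\varphi(\lambda')\|^2/\delta_j^2\bigr).$$
The map $\psi=(2^{1-j}\Theta_j)_{j\ge1}$ into the Hilbert sum $H$ is bounded, injective and uniformly continuous. If $2^{-j}<\omega(\lambda,\lambda')\le2^{1-j}$, then $\|\Theta_j(\lambda)-\Theta_j(\lambda')\|\ge1$. Hence $\omega(\lambda,\lambda')\le\|\psi(\lambda)-\psi(\lambda')\|$.

By (E3), the map $\psi(\lambda)\mapsto u(\cdot,\lambda)$ extends to a Lipschitz map $y\mapsto\Phi(y,\cdot)$ from $H$ to $C(W)$. After rescaling $u$, its Lipschitz constant is at most $1$.

Give $V$ the metric $\|\psi(\lambda)-\psi(\lambda')\|$. The bounded map $\psi$ is $\frac12$-Hölder for this metric, so Lemma 2.4 applies. The resulting operator satisfies $(a_1)$–$(a_3)$. The map $K$ is Lipschitz for the new metric, hence uniformly continuous for $d$. This gives $(a_4)$.

(c) Property (P) is clear. Suppose that $u$ is represented at $(\mu_0,\lambda_0)$. Choose $\varepsilon>0$ and a sequence $\mu_j\to\mu_0$ such that:

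* the representation and (2.1) are valid at $\mu_0$ and at all $\mu_j$ whenever $\|\lambda-\lambda_0\|\le\varepsilon$;
* $\tau_j=|\mu_j-\mu_0|$ decreases strictly;
* $|\lambda_0(\mu_j)-\lambda_0(\mu_0)|<\varepsilon/2$ for all $j$.

Let $s_j(\mu)$ equal $0$ for $|\mu-\mu_0|\le\tau_{j+1}$ and $1$ for $|\mu-\mu_0|\ge\tau_j$, and let it be affine in $|\mu-\mu_0|$ in between. Then $0\le s_1\le s_2\le\dots\le1$. Fix $r\ge1$. For an increasing tuple $\mathbf n=(n_1,\dots,n_r)$ put
$$\lambda_{\mathbf n}=\lambda_0+\frac\varepsilon r\sum_{i=1}^rs_{n_i}.$$
For two such tuples write
$$(x_{\mathbf m},f_{\mathbf m})=z(\mu_0,\lambda_{\mathbf m}),\qquad(\tilde x_{\mathbf n},\tilde f_{\mathbf n})=z(\mu_{n_1},\lambda_{\mathbf n}),$$
$$q(\mathbf m,\mathbf n)=\langle f_{\mathbf m}-\tilde f_{\mathbf n},\,x_{\mathbf m}-\tilde x_{\mathbf n}\rangle .$$

Along a free ultrafilter on $\mathbb N$ form the iterated limits
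$$L_1=\lim_{m_1}\lim_{n_1}\cdots\lim_{m_r}\lim_{n_r}q,\qquad L_2=\lim_{m_1}\cdots\lim_{m_r}\lim_{n_1}\cdots\lim_{n_r}q .$$
These are equal. Indeed, the terms $\langle f_{\mathbf m},x_{\mathbf m}\rangle$ and $\langle\tilde f_{\mathbf n},\tilde x_{\mathbf n}\rangle$ each depend on one tuple only. In a cross term, each successive limit affects just one of the two bounded factors and, by reflexivity, replaces it by its weak limit. In either order we obtain the pairing of the two iterated weak limits.

If $m_1<n_1<\dots<m_r<n_r$, then $0\le\sum_i(s_{n_i}-s_{m_i})\le1$. Thus $\|\lambda_{\mathbf m}-\lambda_{\mathbf n}\|\le\varepsilon/r$, and (2.1) gives $L_1\le2\gamma\beta(\varepsilon/r)$.

On the other hand, $\lambda_{\mathbf m}(\mu_0)=\lambda_0(\mu_0)$ and $\lambda_{\mathbf n}(\mu_{n_1})=\lambda_0(\mu_{n_1})+\varepsilon$. Therefore
$$\|x_{\mathbf m}-\tilde x_{\mathbf n}\|>\varepsilon/(2\|e\|).$$
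Let $\delta$ correspond to this number in $(a_2)$; it does not depend on $r$. For fixed $\mathbf m$, condition $(a_3)$ provides $g_j\in F(x_{\mathbf m},\mu_j)$ with $g_j\to f_{\mathbf m}$ in norm. Then
$$q(\mathbf m,\mathbf n)\ge\langle g_{n_1}-\tilde f_{\mathbf n},x_{\mathbf m}-\tilde x_{\mathbf n}\rangle-\|g_{n_1}-f_{\mathbf m}\|\operatorname{diam}U\ge\delta-\|g_{n_1}-f_{\mathbf m}\|\operatorname{diam}U .$$
Hence $L_2\ge\delta$. So $\delta\le2\gamma\beta(\varepsilon/r)$ for every $r$, a contradiction. ∎

For the Hölder theorem we have a complete characterization. The case $\theta=\frac12$ is the converse of (1.2).

**Theorem 3.2.** *Let $\lambda_0\in\Lambda$ and $\frac12\le\theta\le1$. The following are equivalent.*

*(i) For every metric space $M$ and every $\mu_0\in M$, each function satisfying*
$$|u(\mu,\lambda)-u(\mu',\lambda')|\le C\bigl(d(\mu,\mu')+d(\lambda,\lambda')^\theta\bigr)$$
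*near $(\mu_0,\lambda_0)$, for some $C$, is H-representable at that point.*

*(ii) For $M=(\Lambda,d^\theta)$, the function $u(\mu,\lambda)=d(\mu,\lambda)^\theta$ is H-representable at $(\lambda_0,\lambda_0)$.*

*(iii) There are a neighborhood $V$ of $\lambda_0$, a constant $A$, and a map $\psi$ from $V$ into a Hilbert space such that*
$$d(\lambda,\lambda')^\theta\le\|\psi(\lambda)-\psi(\lambda')\|\le A\,d(\lambda,\lambda')^{1/2}\qquad(\lambda,\lambda'\in V).\tag{3.1}$$

The obstruction is the following addition to (1.2). It says that one diagonal of a rectangle of parameters controls a side.

**Proposition 3.1.** *Under $(a_1)$ and $(a_2')$–$(a_4')$, for parameters near $(\mu_0,\lambda_0)$,*
$$\|x(\mu,\lambda')-x(\mu,\lambda)\|\le\frac2\alpha\Bigl(l\|x(\mu',\lambda')-x(\mu,\lambda)\|+\|f(\mu',\lambda')-f(\mu,\lambda)\|\Bigr).\tag{3.2}$$

*Proof.* Write $z(\mu,\lambda')-z(\mu,\lambda)=(a,a^*)$ and $z(\mu',\lambda')-z(\mu,\lambda)=(c,c^*)$. Put $S=l\|c\|+\|c^*\|$. Lemma 2.2 gives $\|a^*\|\le l\|a\|$ and $\alpha\le l$. Applying (2.1) to $(\mu,\lambda')$ and $(\mu',\lambda')$, we get $\langle a^*-c^*,a-c\rangle\le0$. Therefore
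$$\alpha\|a\|^2\le\langle a^*,a\rangle\le\langle a^*,c\rangle+\langle c^*,a\rangle-\langle c^*,c\rangle\le S\|a\|+\frac{S^2}{4\alpha}.$$
This forces $\|a\|\le2S/\alpha$. ∎

*Proof of Theorem 3.2.* (i)⇒(ii). This follows from the triangle inequality for $d^\theta$.

(ii)⇒(iii). By Lemma 2.2, $X\times X^*$ is isomorphic to a Hilbert space. On a small neighborhood of $\lambda_0$, of diameter at most $1$, put $\psi(\lambda)=z(\lambda,\lambda)$. Estimate (1.2) and $(a_3')$ bound $\|\psi(\lambda)-\psi(\lambda')\|$ by a multiple of $d^\theta+d^{1/2}\le2d^{1/2}$, where $d=d(\lambda,\lambda')$. Conversely,
$$d^\theta=u(\lambda,\lambda')-u(\lambda,\lambda)\le\|e\|\,\|x(\lambda,\lambda')-x(\lambda,\lambda)\|.$$
By (3.2) with $\mu=\lambda$ and $\mu'=\lambda'$, the right side is at most a multiple of $\|\psi(\lambda)-\psi(\lambda')\|$. Rescale $\psi$.

(iii)⇒(i). Take $V$ bounded and small, and rescale $u$ so that $C=1$. For $\mu$ near $\mu_0$ put
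$$\Phi(y,\mu)=\inf_{\lambda\in V}\bigl(u(\mu,\lambda)+\|y-\psi(\lambda)\|\bigr).\tag{3.3}$$
By (3.1), $\Phi(\psi(\lambda),\mu)=u(\mu,\lambda)$. Also, $\Phi$ is $1$-Lipschitz in each variable. Apply Lemma 2.4. ∎

**Remark 2.** Linearity of $e$ is not essential for the obstructions. The proof of Theorem 3.1(c) works for any uniformly continuous $e:X\to\mathbb R$. The proof of (ii)⇒(iii) works for any Lipschitz $e$.

## 4. Special Cases

We first take $\Lambda=L^p=L^p([0,1])$.

**Theorem 4.1.** *Let $1\le p\le\infty$ and $\lambda_0\in\Lambda=L^p$.*

*(a) For $\frac12\le\theta\le1$, the conditions of Theorem 3.2 hold if and only if $\theta\ge p/4$. In particular, (1.2) has a converse for all $M$ exactly when $p\le2$. The function $\|\mu-\lambda\|$ on $L^p\times L^p$ is H-representable at $(\lambda_0,\lambda_0)$ exactly when $p\le4$.*

*(b) For $\mu_0\in M=[0,1]$, every function with property (P) is C-representable at $(\mu_0,\lambda_0)$ if and only if $p<\infty$.*

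*Proof.* We may assume $\lambda_0=0$.

(a) Work on the ball of radius $\frac12$. For $p\le2$, (E1) gives (3.1). For $2<p\le4\theta$, compose the Mazur map with the embedding of $(L^2,\|\cdot\|^{1/2})$ from (E1). The resulting distances lie between multiples of $\|\lambda-\lambda'\|^{p/4}$ and $\|\lambda-\lambda'\|^{1/2}$. This gives (3.1) after rescaling.

For necessity, fix an integer $r\ge2$ and put $n=r^2$. Let $a$ be uniform on $\mathbb Z_{2r}^n$. Let $\epsilon$ be independent of $a$, with independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Every Hilbert-valued function $g$ on $\mathbb Z_{2r}^n$ satisfies
$$\frac1n\sum_{j=1}^n\mathbb E\|g(a+re_j)-g(a)\|^2\le4\,\mathbb E\|g(a+\epsilon)-g(a)\|^2.\tag{4.1}$$
By Parseval's identity it suffices to check this on a character $\exp(\pi i\langle\kappa,a\rangle/r)$. If $\kappa$ has $s$ odd coordinates, the left side is $4s/n$. The right side is
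$$8\Bigl(1-\prod_j\cos^2\frac{\pi\kappa_j}{2r}\Bigr)\ge8\bigl(1-(1-1/n)^s\bigr)\ge\frac{4s}n .$$

Suppose that (3.1) holds on the closed ball of radius $\rho$. Inside an isometric copy of $\ell_p^{2n}$ define
$$\iota(a)=\rho(2n)^{-1/p}\bigl(\cos(\pi a_j/r),\ \sin(\pi a_j/r)\bigr)_{j\le n}.$$
Then $\|\iota(a)\|\le\rho$, and
$$\|\iota(a+re_j)-\iota(a)\|\ge\rho(2n)^{-1/p},\qquad\|\iota(a+\epsilon)-\iota(a)\|\le\pi\rho/r .$$
Applying (4.1) to $\psi\circ\iota$ gives $\rho^{2\theta}(2r^2)^{-2\theta/p}\le4\pi A^2\rho/r$. Letting $r\to\infty$, we obtain $4\theta/p\ge1$.

(b) For $p<\infty$ use (E2) and Theorem 3.1(b). For $p=\infty$, (E3) gives a Lipschitz retraction $R:L^\infty\to C[0,1]$. The function $(R\lambda)(\mu)$ has property (P). A representation of it would restrict to one excluded by Theorem 3.1(c). ∎

When $\Lambda$ is finite, the question becomes one about constants. Let $D$ be the diameter of $\Lambda$. Let $M_\Lambda$ be the set of functions $\mu:\Lambda\to[0,\sqrt D]$ with $|\mu(\lambda)-\mu(\lambda')|\le d(\lambda,\lambda')^{1/2}$, equipped with the supremum metric. The function
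$$u_\Lambda(\mu,\lambda)=\mu(\lambda)$$
obeys (1.2) with constants $(1,1)$. Let $\chi(\Lambda,k_1)$ be the infimum of those $k_2$ for which $u_\Lambda$ has a representation with constants $(k_1,k_2)$.

**Theorem 4.2.** *(a) Every metric space $\Lambda$ with $N\ge2$ points satisfies $\chi(\Lambda,4)\le C\sqrt{\log N}$, with an absolute constant $C$.*

*(b) Let $\Lambda$ be a $q$-regular graph on $N$ vertices, $q\ge3$, with its path metric. Suppose that its random-walk matrix $P$ has norm at most $\sigma<1$ on functions of mean zero. Then for all $k_1\ge4$,*
$$c\Bigl(1+\frac{\log N}{\log k_1}\Bigr)\le\chi(\Lambda,k_1)^2\le C\Bigl(1+\frac{\log N}{\log k_1}\Bigr),$$
*where $c,C>0$ depend only on $q$ and $\sigma$.*

**Remark 3.** The order in (a) is therefore optimal. On expanders, keeping $k_2$ bounded requires the condition number $l/\alpha$ to be a positive power of $N$, and such a power suffices.

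*Proof of Theorem 4.2.* (a) By (E4) and (E1), inequality (3.1) holds on $\Lambda$ with $\theta=\frac12$ and $A\le C\sqrt{\log N}$. Use (3.3) and Lemma 2.4.

(b) From now on constants may depend on $q$ and $\sigma$. We may assume $\sigma\ge\frac12$. All entries of $P^j$ are positive once $\sigma^j<1/N$, so $D\le C\log N$.

*Upper bound.* Fix an integer $r\ge1$. Greedy coloring partitions $\Lambda$ into nonempty classes $S_1,\dots,S_m$, with $m\le q^{2r+1}$, such that distinct points of one class are more than $2r$ apart. Let $i(\lambda)$ be the index of the class of $\lambda$, and let $s_j(\lambda)$ be a point of $S_j$ nearest to $\lambda$.

Let $\Omega$ be the compact convex set of triples $v=(p,w,\xi)$, where $p$ is a probability vector in $\mathbb R^m$, $w=(w_j)_{j\le m}$ with $w_j$ a probability vector on $S_j$, and $\xi\in[0,1]$. Write $\hat\mu=\mu/\sqrt D$, and set
$$\phi_j(w_j)=\sum_{s\in S_j}\hat\mu(s)w_j(s)^2,\qquad h_j=6\|w_j\|_2^2+(\xi-\phi_j(w_j))^2 .$$
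On $\Omega$ we have $0\le\phi_j\le1$, $\|\nabla\phi_j\|_2\le2$ and $\|\nabla^2\phi_j\|\le2$. So the second derivative of $h_j$ in a direction $(a,\eta)$ is at least
$$12\|a\|_2^2+2(\eta-\langle\nabla\phi_j,a\rangle)^2-4\|a\|_2^2\ge\eta^2 .$$

Consider the saddle operator [17] of $\sum_jp_jh_j$, namely
$$T(v,\mu)=\Bigl((-h_j)_j,\ (p_j\nabla_{w_j}h_j)_j,\ \sum_jp_j\partial_\xi h_j\Bigr).$$
In the quadratic form of its derivative, the terms containing increments of $p$ cancel. Hence
$$\langle T(v,\mu)-T(v',\mu),v-v'\rangle\ge(\xi-\xi')^2\quad\text{on }\Omega .$$
The functions $h_j$ and their gradients are bounded and Lipschitz on $\Omega$ with absolute constants, also with respect to $\hat\mu$ in the supremum norm. Thus $T$ is $Cm$-Lipschitz in $(v,\hat\mu)$, with the Euclidean norm on $v$.

Put $\varepsilon=1/((m+1)r)$, and introduce the Hilbert norm
$$\|v\|^2=D\bigl(\varepsilon\|p\|_2^2+\varepsilon\|w\|_2^2+\xi^2\bigr).$$
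Regard $G_0=D\,(T+\varepsilon(p,w,0))$ as a functional through the standard pairing, and then as a vector through the new inner product. It is $1$-strongly monotone on $\Omega$, and $l_0$-Lipschitz on $\Omega\times M_\Lambda$ with $l_0=Cm/\varepsilon\ge1$.

Let $\Pi$ be the metric projection onto $\Omega$, and extend $G_0$ by
$$G(v,\mu)=G_0(\Pi v,\mu)+l_0^2(v-\Pi v).$$
The increments of $\Pi$ and $I-\Pi$ have nonnegative inner product. If their norms are $a_1$ and $a_2$, then
$$\langle G(v,\mu)-G(v',\mu),v-v'\rangle\ge a_1^2-l_0a_1a_2+l_0^2a_2^2\ge\tfrac14\|v-v'\|^2 .$$
Also, $G$ is $2l_0^2$-Lipschitz.

Now prescribe
$$v(\mu,\lambda)=\bigl(e_{i(\lambda)},\ (e_{s_j(\lambda)})_j,\ \hat\mu(\lambda)\bigr).$$
The norm-one functional $\sqrt D\,\xi$ takes the value $\mu(\lambda)$ at this point. Write $i=i(\lambda)$, $i'=i(\lambda')$ and $d=d(\lambda,\lambda')$. Since $s_i(\lambda)=\lambda$, the $\xi$-component of $T(v,\mu)$ vanishes, and
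$$\langle T(v,\mu),v'-v\rangle=-\bigl(\hat\mu(\lambda)-\hat\mu(s_{i'}(\lambda))\bigr)^2-12\cdot\mathbf 1_{\{s_i(\lambda')\ne\lambda\}} .$$

If $d\le r$, then $s_{i'}(\lambda)=\lambda'$ and $s_i(\lambda')=\lambda$, so this is at least $-d/D$. If $d>r$, it is at least $-13\ge-13d/r$. The term $\varepsilon(p,w,0)$ contributes zero when $\lambda=\lambda'$, and at least $-\varepsilon(m+1)\ge-d/r$ otherwise. Thus (2.2) holds with $t=0$ and $b=1+14D/r$.

Lemma 2.3 gives a representation with constants $(8l_0^2,\,4\sqrt b)$. Here $8l_0^2\le C_1^r$ for some $C_1=C_1(q)>4$. For $k_1\ge C_1$ take $r=\lfloor\log k_1/\log C_1\rfloor$. For $4\le k_1<C_1$ use part (a).

*Lower bound.* Take a representation with constants $(k_1,k_2)$. After rescaling $F$ we may assume $\alpha=1$ and $l=k_1$. The function $\mu=d(\cdot,\lambda_0)^{1/2}$, for any vertex $\lambda_0$, shows that $k_2\ge1$. We may therefore assume that $N$ is large and $l\le N^{1/20}$.

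Give $X\times X^*$ the Hilbert norm $|\cdot|$ obtained from Lemma 2.2 and its dual norm. The symmetric bilinear form $B$ associated with $Q$ satisfies $|B(z,z')|\le\frac12|z||z'|$. From (1.2) and the Lipschitz property of $F$,
$$|z-z'|\le3l^2d(\mu,\mu')+2lk_2\,d(\lambda,\lambda')^{1/2}.\tag{4.2}$$

Let $R$ be the largest integer with $q^{R+1}\le\sqrt N$. Then $c\log N\le R\le D$, and balls of radius $R$ have at most $\sqrt N$ points. Put $\rho=\sqrt R$ and $n=\lfloor\sqrt N/2\rfloor$. Choose, independently and uniformly, vertices $c_1,\dots,c_n,\nu$ and numbers $t_1,\dots,t_n\in[0,\rho]$. Define
$$\mu=\max_{i\le n}\bigl(t_i-d(c_i,\cdot)^{1/2}\bigr)_+\in M_\Lambda ,$$
and let $\mu^0$ be the same function with $t_1$ replaced by $0$.

Put $\lambda=c_1$. Let $\lambda'$ be the endpoint of an independent $r$-step random walk from $\lambda$, where $r$ is the least integer with $\sigma^rl^3\le1$. Then $r\le C\log l$, and $\mu^0$ is independent of $(\lambda,\lambda',\nu)$. Write
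$$Y=z(\mu,\lambda),\qquad Z(\cdot)=z(\mu^0,\cdot),$$
and let $\bar Z$ be the average of $Z$ over $\Lambda$. Below, $\|\cdot\|_{L^2}$ is the root mean square of $|\cdot|$ over all the random choices.

By (2.1),
$$\mathbb EQ(Y-Z(\lambda'))\le k_2^2r.\tag{4.3}$$
The support of $\mu$ contains at most half of the vertices, and $\mu(\lambda)\ge t_1$. Strong monotonicity therefore gives
$$\mathbb EQ(Y-z(\mu,\nu))\ge\mathbb E|\mu(\lambda)-\mu(\nu)|^2\ge\rho^2/6.\tag{4.4}$$
We compare these two expectations through $\mathbb EQ(Y-Z(\nu))$.

The spectral gap and (4.2) give $\|Z(\lambda)-\bar Z\|_{L^2}\le Clk_2$. Since $d(\mu,\mu^0)\le\rho$, it follows that
$$\|Y-\bar Z\|_{L^2}+\|Y-Z(\nu)\|_{L^2}\le Cl^2(\rho+k_2).\tag{4.5}$$
Expand $Q(Y-Z(\nu))$ and $Q(Y-Z(\lambda'))$ around $\bar Z$. Given $\mu^0$, both $\nu$ and $\lambda'$ are uniform, so the pure quadratic terms have equal expectations. The cross term containing $\nu$ has mean zero. Hence
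$$\begin{aligned}\mathbb EQ(Y-Z(\nu))-\mathbb EQ(Y-Z(\lambda'))&=2\,\mathbb EB\bigl(Y-\bar Z,\ (P^r(Z-\bar Z))(\lambda)\bigr)\\&\le C\sigma^rl^3k_2(\rho+k_2)\le Ck_2(\rho+k_2).\end{aligned}\tag{4.6}$$

Next fix the vertices, and regard $z(\mu,\nu)$ as a function $g$ of $t\in[0,\rho]^n$. By (4.2), $g$ is $3l^2$-Lipschitz for the supremum norm, and so is differentiable almost everywhere. Averaging $|\sum_i\pm\partial_ig|^2$ over all signs gives $\sum_i|\partial_ig|^2\le9l^4$. The pairs $(c_i,t_i)$ play symmetric roles, so $\mathbb E|\partial_1g|^2\le9l^4/n$. Integration in $t_1$ and the Cauchy–Schwarz inequality yield
$$\|z(\mu,\nu)-Z(\nu)\|_{L^2}\le3l^2\rho/\sqrt n .$$
Together with (4.5) and $l\le N^{1/20}$, this gives
$$\bigl|\mathbb EQ(Y-z(\mu,\nu))-\mathbb EQ(Y-Z(\nu))\bigr|\le\frac{Cl^4\rho(\rho+k_2)}{\sqrt n}\le CN^{-1/20}\rho(\rho+k_2).\tag{4.7}$$

Combining (4.3), (4.4), (4.6) and (4.7), we obtain
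$$\rho^2/6\le k_2^2r+Ck_2(\rho+k_2)+CN^{-1/20}\rho(\rho+k_2).$$
For large $N$ this implies $\rho^2\le Ck_2^2r$. Thus $k_2^2\ge c\log N/\log k_1$. ∎

## 5. Applications

The obstructions above apply in particular to convex programs satisfying the corresponding hypotheses, where $F$ is a subdifferential. If $M$ lies in a Hilbert space, however, the Hölder theorem has a converse for every $\Lambda$, and nearest-point problems are enough to prove it.

**Theorem 5.1.** *Let $M$ be a bounded subset of a Hilbert space $E$, and let $\Lambda$ be any metric space. Let $u:M\times\Lambda\to\mathbb R$ be bounded, with*
$$|u(\mu,\lambda)-u(\mu',\lambda')|^2\le A_1^2\|\mu-\mu'\|^2+A_2^2\,d(\lambda,\lambda').$$
*For any $a>A_1$ and $\varepsilon>0$ there are $\Gamma>0$ and a $k$-Lipschitz family of closed convex sets $K(\lambda)\subset E\oplus\mathbb R^2$ such that the solution of*
$$\tfrac12\|x-(2a\mu,0,-\Gamma)\|^2\longrightarrow\min,\qquad x\in K(\lambda),$$
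*has the form $(a\mu,u(\mu,\lambda),s(\mu,\lambda))$. Moreover, $2\gamma k\le A_2^2+\varepsilon$, where $\gamma$ is the supremum of the norm of the gradient at the solutions.*

*Proof.* Use Lemma 2.3 with
$$G(y,\xi,\mu)=(y-2a\mu,\ \xi),\qquad v=(a\mu,u),\qquad t=\tfrac12(a^2\|\mu\|^2-u^2).$$
Then $g=(-a\mu,u)$, and
$$\langle g,v'-v\rangle+t'-t=\tfrac12\bigl(a^2\|\mu-\mu'\|^2-|u-u'|^2\bigr).$$
Take $b=A_2^2/2+\varepsilon/4$. The left side of (2.2) is at least a positive multiple of $\|\mu-\mu'\|^2+d(\lambda,\lambda')$. By boundedness, $(t'-t)^2$ is at most a multiple of the same quantity. So (2.2) holds. The operator of Lemma 2.3 is the gradient of the stated objective, and $2\gamma k\to2b<A_2^2+\varepsilon$. ∎

For $M\subset\mathbb R^m$ the program has $m+2$ variables. If $M$ is a single point, every bounded $\frac12$-Hölder function of $\lambda$ is a coordinate of a projection in the plane. Kien's constant $(2\gamma k/\alpha)^{1/2}$ can then be made arbitrarily close to the Hölder constant of that function.

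For example, take $u(\lambda)=\sum_{j\ge0}2^{-j/2}\cos(2^j\pi\lambda)$ on $[0,1]$. This function is $\frac12$-Hölder and has no larger pointwise Hölder exponent at any point [11]. Thus the exponent in (1.2) can fail to improve at every parameter value, even for a projection in the plane.
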